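# Interference without Indirect Effects: The Smallest Design Effect in Clustered Micro-Randomized Trials with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a clustered micro-randomized trial, the variance of an estimated direct causal excursion effect can be computed with individuals or with clusters as the units. When indirect effects are absent, it is natural to attribute any difference to treatment effect heterogeneity. We ask which ratios of the two variances are possible when indirect effects of every order are exactly zero. For binary outcomes in clusters of size $G$, we determine the smallest ratio through its term of order $G^{-1/2}$. The coefficient is an explicit function of the design and the two risks, times a universal constant defined by an extremal problem for characteristic functions. At Neyman allocation, unless the risks sum to one, the smallest variance per cluster has exact order $G^{-3/2}$. Heterogeneity alone cannot bring it below order $G^{-1}$. The interference responsible is invisible to every indirect effect, yet it can be detected from one large cluster observed at two decision points.

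## 1. Introduction

Mobile health interventions are often evaluated in micro-randomized trials (MRTs), in which every participant is randomized at many decision points. The proximal outcome is frequently binary, such as completion of a survey. Qian et al. (2021) introduced the estimator of the marginal excursion effect (EMEE) for the corresponding log relative risk.

Participants often belong to clusters. Shi, Wu and Dempsey (2022) proposed a cluster-based estimator, C-EMEE, that accommodates heterogeneity of the effect between clusters and interference within them. They measure interference by a pairwise indirect effect: the log relative risk, for an untreated individual, of treating a random cluster-mate.

### 1.1 Motivating Example

In their analysis of the Intern Health Study, Shi et al. report a standard error of 0.005 for the direct effect with EMEE, and 0.006 or 0.009 with C-EMEE. Their estimated pairwise indirect effect is $-0.003$, with standard error 0.010. Their Section 4.2 gives a condition under which the two variances agree and interprets it as a condition on treatment effect heterogeneity.

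Suppose that the indirect effects were known to be zero, including those on the joint outcomes of any group of cluster-mates. Which ratios of the C-EMEE variance to the EMEE variance could then occur? Could heterogeneity account for all of them?

### 1.2 Main Contribution

Heterogeneity accounts for the upper part of the range but, in general, not for the lower part. Our main result, Theorem 1, locates the lower endpoint through order $G^{-1/2}$, including the constant.

The leading term is elementary and is closely related to known Bell inequalities (Section 2.3). The contribution is the second term, which requires control of the whole joint law of the cluster. The lower bound comes from a differential equation in the randomization probability. The matching construction superposes complex-valued product measures. We know of no earlier determination of this term.

Section 2 gives the setting and earlier work. Section 3 compares two cluster-level models, and Section 4 states the main results. Section 5 returns to the example, and Section 6 discusses limitations. Proofs are in the Supporting Information.

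## 2. Preliminaries

### 2.1 Clustered Micro-Randomized Trials

There are $M$ independent, identically distributed clusters of size $G\ge2$. Treatments are independent Bernoulli$(p)$ variables, with $0<p<1$ and $q=1-p$. Fix a decision point and a lag. Write $A_j$ for the treatment of individual $j$ at that point and $Y_j\in\{0,1\}$ for the outcome.

The *response law* $P(y\mid a)$, for $a,y\in\{0,1\}^G$, is the law of the potential outcomes when the current treatments are set to $a$ and all other treatments follow the trial protocol. Let $(J,J')$ be a uniformly chosen pair of distinct individuals. We fix the risks $\mu_a=E(Y_J\mid A_J=a)\in(0,1)$ and put

$$
\tau_a=\sqrt{(1-\mu_a)/\mu_a},\qquad r=\min\{\tau_1\tau_0,\ (\tau_1\tau_0)^{-1}\}.
$$

Thus $r=1$ exactly when $\mu_1+\mu_0=1$.

### 2.2 Existing Estimand and Variance Estimators

The marginal direct excursion effect is $\beta=\log(\mu_1/\mu_0)$. With a separate intercept and effect for each decision point, EMEE and C-EMEE both estimate $\beta$ by the log ratio of the observed event rates. Individual $j$ contributes the influence term

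$$
U_j=\frac{A_j-p}{pq}\Big(\frac{Y_j}{\mu_{A_j}}-1\Big),\qquad v=E(U_J^2)=\frac{\tau_1^2}{p}+\frac{\tau_0^2}{q}.
$$

As $M\to\infty$, the ratio of the C-EMEE sandwich variance to the EMEE sandwich variance converges to the *design effect*

$$
D=\frac{E(\sum_jU_j)^2}{Gv}.
$$

The asymptotic variance of the estimator is $vD/(MG)$.

### 2.3 Existing Bounds

Neyman (1923) bounded the unidentified covariance of two potential outcomes by the Cauchy–Schwarz inequality. Robins (1988) and Aronow, Green and Lee (2014) obtained the sharper Fréchet bounds. Sävje, Aronow and Hudgens (2021) showed that conventional variance estimators can fail under interference.

The two models in Section 3 are known in physics as local and no-signalling correlations (Bell, 1964; Popescu and Rohrlich, 1994). Robins, VanderWeele and Gill (2015) connected Bell's inequality with interference. The lower bound in Lemma 1(a) is an instance of the symmetric two-body Bell inequalities of Tura et al. (2014) and Müller-Rigat et al. (2021).

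Violations of such inequalities by large quantum systems, including finite-size behavior, are studied by Tura et al. (2015), Aloy et al. (2019) and Chen, Hu and Tura (2026). Quantum laws form a proper subset of the no-signalling laws. For the full set, Baccari et al. (2019) describe the symmetric two-body correlations of a small number of parties. Theorem 1 concerns the full set as the number of parties grows.

## 3. Cluster-Level Models without Indirect Effects

Consider two classes of response laws with the given risks.

- **No interference, $\mathcal L_G$.** The law $P(\cdot\mid a)$ is that of $(Y_1(a_1),\dots,Y_G(a_G))$, where the $2G$ potential outcomes have an arbitrary joint distribution. This permits any heterogeneity within or between clusters.
- **No indirect effects, $\mathcal N_G$.** For every set $B$ of individuals, the law of $(Y_j)_{j\in B}$ depends on $a$ only through $(a_j)_{j\in B}$. Equivalently, for every $j$, the sum $\sum_{y_j}P(y\mid a)$ does not depend on $a_j$.

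We have $\mathcal L_G\subseteq\mathcal N_G$, and the pairwise indirect effect is zero on both. Both classes are compact and convex, so $D$ ranges over a closed interval in each.

Define the Neyman allocation and the standardized residuals by

$$
p_*=\frac{\tau_1}{\tau_1+\tau_0},\qquad Z_j=\frac{2A_j-1}{\tau_{A_j}}\Big(\frac{Y_j}{\mu_{A_j}}-1\Big),\qquad S=\sum_jZ_j .
$$

Let $q_*=1-p_*$. Write $E_p$ for expectation when the response law is held fixed and the current treatments are Bernoulli$(p)$, and $E_*$ for $E_{p_*}$. Finally, put

$$
V_F=\tau_1^2+\tau_0^2+2r\tau_1\tau_0,\qquad V_N=(\tau_1+\tau_0)^2 .
$$

**Lemma 1.**

(a) *On $\mathcal L_G$, $D\ge1-V_F/v$, and this bound is attained up to $O(G^{-1})$.*

(b) *The maximum of $D$ is $1+(G-1)V_F/v$ on both classes.*

(c) *On $\mathcal N_G$,*

$$
D=1-\frac{V_N}{v}+\frac{V_N}{v}\,\frac{E_*S^2}{G}. \tag{1}
$$

For every $p$, the remaining question is therefore how small $E_*S^2$ can be.

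## 4. The Smallest Design Effect

### 4.1 A Universal Constant

Write $\hat\rho(s)=\int e^{isx}\rho(dx)$. Let $\mathcal A$ be the class of probability laws $\rho$ on $\mathbb R$ with finite variance such that

$$
\hat\rho(s)\exp\!\Big(-\frac{\kappa^2s^2}{2}-\frac{i\kappa s^3}{6}\Big) \tag{2}
$$

is a characteristic function for every real $\kappa$. Denote the corresponding law by $\rho_\kappa$, and define

$$
\lambda=\inf_{\rho\in\mathcal A}\operatorname{Var}(\rho).
$$

**Lemma 2.** *The constant satisfies $1/9<\lambda\le1$.*

### 4.2 Second-Order Expansion

**Theorem 1.** *Fix $p,\mu_1,\mu_0\in(0,1)$. As $G\to\infty$,*

$$
\min_{\mathcal N_G}D=1-\frac{V_N}{v}+\lambda\,\frac{V_N}{v}\,\frac{1-r}{\sqrt{rG}}+o(G^{-1/2}).
$$

Suppose that $p=p_*$ and $\mu_1+\mu_0\ne1$. Then $v=V_N$, and the smallest asymptotic variance of C-EMEE without indirect effects is

$$
\{\lambda+o(1)\}\,V_N\,\frac{1-r}{\sqrt r}\cdot\frac1{MG^{3/2}}.
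$$

Without interference it is at least $2(1-r)\tau_1\tau_0/(MG)$. This case includes a balanced trial with no direct effect and a common risk other than $1/2$.

**Remark 1.** Requiring only the pairwise indirect effect to vanish gives a third rate. With $k$ individuals treated, round $k\mu_1$ and $(G-k)\mu_0$ randomly and without bias to adjacent integers. Allocate that many events uniformly within each arm. Individual $j$ then has risk $\mu_{a_j}$ under every assignment, and $\sum_jU_j$ is bounded. The variance is $O(M^{-1}G^{-2})$.

**Remark 2.** The two factors in (2) explain the exponent. Move the randomization probability away from $p_*$ by order $G^{-1/4}$. The reweighted cluster score gains a variance of order $G^{1/2}$. Because the arms have different skewness, it also gains a third cumulant of order $G^{3/4}$. Both changes act on the scale $G^{1/4}$, and a law that is too concentrated on that scale cannot absorb them and remain nonnegative.

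### 4.3 Detection from a Single Cluster

We use the following form of the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose that each of $G$ independent variables takes two values at least $d$ apart, with probabilities $p$ and $q$. Then their sum lies in $[-x,x]$ with probability at most $C_0(1+x/d)/\sqrt{Gpq}$, where $C_0$ is an absolute constant.

Observe the proximal outcomes of one cluster at two decision points. From the first, compute the event rates $\hat\mu_a$ and set

$$
\hat U(a,y)=\frac{a-p}{pq}\Big(\frac y{\hat\mu_a}-1\Big),\qquad d=\min_{y,y'}|\hat U(1,y)-\hat U(0,y')|.
$$

From the second, compute $\hat S=\sum_j\hat U(A_j,Y_j)$. Reject if these quantities are defined, $d>0$, and

$$
C_0(1+|\hat S|/d)\le\alpha\sqrt{Gpq}.
$$

**Corollary 1.** *The test has level $\alpha$ whenever each individual's outcomes depend only on that individual's treatments, with arbitrary heterogeneity and carryover. If $p=p_*$ and $\mu_1+\mu_0\neq1$, there are laws in $\mathcal N_G$ against which, repeated independently at the two decision points, its power tends to one as $G\to\infty$.*

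Against these laws, no valid test of the hypothesis of no indirect effects has power above its level, however many clusters are observed.

## 5. Case Study

Shi et al. report $p=0.375$ and completion rates $0.344$ and $0.367$. Taking these as the values at one decision point, no interference implies $D\ge0.28$. Absence of all indirect effects permits

$$
D\approx0.075+0.56\,\lambda\,G^{-1/2}
$$

in large clusters. A design effect between these values would establish interference even if every indirect effect were zero. The ratios reported for the study are pooled over time and exceed one, so they give no such evidence.

## 6. Discussion

Vanishing indirect effects do not reduce within-cluster dependence to heterogeneity. They do restrict the design effect, and Theorem 1 gives that restriction to second order.

There are three limitations. First, $\lambda$ is characterized exactly, but we have only bounded its numerical value. Second, the bounds concern one decision point. They carry over to the pooled estimator when decision points are independent and identically distributed, and we make no claim about pooling under general serial dependence. Third, the extremal laws show what the assumptions permit. We do not propose them as models of behavior.

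## 7. Supporting Information

### 7.1 Proof of Lemma 1

On $\mathcal N_G$ we have $D=1+(G-1)c/v$, where

$$
c=E(U_JU_{J'})=\sum_{a,a'}(-1)^{a+a'}\frac{E(Y_JY_{J'}\mid A_J=a,A_{J'}=a')}{\mu_a\mu_{a'}}.
$$

For a fixed response law, $c$ does not depend on $p$. At $p_*$ we have $U_j=V_N^{1/2}Z_j$, so $V_NE_*S^2=GV_N+G(G-1)c$. This proves (c).

The Fréchet bounds give

$$
c\le\frac1{\mu_1}+\frac1{\mu_0}-\frac{2(\mu_1+\mu_0-1)_+}{\mu_1\mu_0}=V_F .
$$

Let $V$ be uniform on $(0,1)$. Equality holds if $Y_j(1)=1\{V<\mu_1\}$ and $Y_j(0)=1\{V\ge1-\mu_0\}$ for all $j$. This proves (b).

On $\mathcal L_G$, put $d_j=Y_j(1)/\mu_1-Y_j(0)/\mu_0$. Then

$$
G(G-1)c=E\Big(\sum_jd_j\Big)^2-G\,Ed_J^2,\qquad Ed_J^2\le V_F .
$$

In the preceding example, replace $V$ for individual $j$ by the fractional part of $V+j/G$. Then $Ed_J^2=V_F$ and $\sum_jd_j$ is bounded. This proves (a). ∎

### 7.2 Proof of Lemma 2

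*Lower bound.* The class $\mathcal A$ is convex and is closed under translation and reflection. We may therefore center and symmetrize $\rho$, which makes $\hat\rho$ real. Take $s=\sqrt\pi$ and $\kappa=1/(2\sqrt\pi)$, so that $\kappa^2s^2=1/4$ and $\kappa s^3=\pi/2$. For $X\sim\rho_\kappa$ and $\Theta=sX+\kappa s^3/6$, formula (2) gives

$$
E\cos\Theta=e^{-1/8}\hat\rho(s),\qquad E\cos2\Theta=0 .
$$

Hence $e^{-1/4}\hat\rho(s)^2\le E\cos^2\Theta=1/2$. Since $\hat\rho(s)^2\ge1-s^2\operatorname{Var}(\rho)$, we obtain $\lambda\ge(1-e^{1/4}/2)/\pi>1/9$.

*Upper bound.* If $\|f\|_2=1$, then $\int f(x+s/2)\overline{f(x-s/2)}\,dx$ is a characteristic function, by Plancherel's theorem. Put $\tau=\kappa^2+1/2$. Let $f$ be the square root of the $N(0,1/(4\tau))$ density multiplied by $e^{i\Pi}$, where $\Pi$ is a real polynomial with $\Pi'''=-4\kappa$. We find that

$$
e^{-\tau s^2/2-i\kappa s^3/6}\,E\exp\{is(cN_1^2+BN_1+C)\},\qquad c=-\kappa/(2\tau),
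$$

is a characteristic function, where $N_1$ is standard normal and $B,C$ are arbitrary constants. By mixing, $(B,C)$ may also be random and independent of $N_1$.

Since $c^2\le1/8$, we can take $B=2(1/8-c^2)^{1/2}N_2$ and $C=-cN_2^2$, with $N_2$ an independent standard normal variable. The resulting quadratic form has eigenvalues $\pm8^{-1/2}$, so the expectation equals $(1+s^2/2)^{-1/2}$ for every $\kappa$. Thus $e^{-s^2/4}(1+s^2/2)^{-1/2}$ defines a member of $\mathcal A$ with variance one. ∎

### 7.3 Proof of Theorem 1: Lower Bound

If $r=1$, then $V_F=V_N$ and the whole theorem follows from Lemma 1. Assume from now on that $r<1$.

Write $Z_j=z(A_j,Y_j)$. In each arm, $z$ takes two values with product $-1$ and has mean zero and variance one. Its third moments are $g_1=\tau_1-1/\tau_1$ and $g_0=1/\tau_0-\tau_0$, and $z^2=1+g_az$. Replacing $z$ by $-z$ if necessary, assume $\gamma=g_1-g_0>0$. Put

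$$
\sigma=\sqrt{p_*q_*},\qquad w^2=\sigma\gamma\sqrt G=(1-r)\sqrt{G/r}.
$$

By (1), the theorem states that $\min_{\mathcal N_G}E_*S^2/w^2\to\lambda$. For the lower bound, it suffices to consider a sequence of laws along which $E_*S^2/w^2$ has a finite limit.

**Step 1: arm totals.** Let $T_a=\sum_j1\{A_j=a\}Z_j$. We claim that, uniformly in $p$,

$$
E_pT_a^2=O(G^{3/2}). \tag{3}
$$

Put $c_{aa'}=E(Z_JZ_{J'}\mid A_J=a,A_{J'}=a')$. Given that $k$ individuals are treated, the mean of $S^2$ is

$$
m(k)=G+k(k-1)c_{11}+2k(G-k)c_{10}+(G-k)(G-k-1)c_{00}\ge0 .
$$

Its leading coefficient is $e=c_{11}-2c_{10}+c_{00}$. With $n=\lfloor\sqrt G\rfloor$, taking a second difference gives $2n^2e\le m(k-n)+m(k+n)$.

Average this over $|k-Gp_*|\le n$. Binomial probabilities within $2n$ of the mean are at least a constant times $G^{-1/2}$. Hence $e\le CE_*S^2/G\le CG^{-1/2}$, and

$$
E_*(T_1/p_*-T_0/q_*)^2=G/\sigma^2+G(G-1)e=O(G^{3/2}).
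$$

Since $T_1+T_0=S$, this proves (3) at $p_*$. The identity $E_pT_1^2=Gp+G(G-1)p^2c_{11}$ and its analogue for $T_0$ extend it to all $p$.

**Step 2: differentiation in the randomization probability.** Let $\dot p=\sigma w/\sqrt G\asymp G^{-1/4}$ and $p=p(\kappa)=p_*+\kappa\dot p$, with $\kappa$ bounded. Put $\ell_1=p_*/p$, $\ell_0=q_*/q$, and

$$
h_j=\frac{A_j-p}{pq},\qquad \tilde Z_j=\ell_{A_j}Z_j,\qquad X=\frac1w\sum_j\tilde Z_j,
$$

$$
\xi_j=\frac{(A_j-p_*)g_{A_j}Z_j}{2\sigma w\sqrt G},\qquad \xi=\sum_j\xi_j .
$$

Then $\xi_j=O(G^{-3/4})$, and $E_p\xi^2=O(1)$ by (3). The cross moment $E_p\tilde Z_J\tilde Z_{J'}$ does not depend on $p$. Therefore $E_pX^2=E_*S^2/w^2+\kappa^2\sigma^2/(pq)$ is also bounded.

Fix $s$ and put $\theta=s/w$. Let $f(\kappa,\xi)$ be smooth and vanish for $\xi$ outside a fixed compact set. Define $F(\kappa)=E_p\{e^{isX}f(\kappa,\xi)\}$. The score for $p$ is $\sum_jh_j$, and $\partial_p\tilde Z_j=-h_j\tilde Z_j$. Thus

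$$
F'=E_p\Big[e^{isX}\Big\{\partial_\kappa f+\dot p\,f\sum_jh_j(1-i\theta\tilde Z_j)\Big\}\Big].
$$

On $\mathcal N_G$, the treatment $A_j$ is independent of the treatments and outcomes of the other individuals. Consequently

$$
E_p\{h_je^{isX-i\theta\tilde Z_j}f(\kappa,\xi-\xi_j)\}=0 .
$$

Multiply these identities by $\dot p$, sum over $j$, and replace $f(\kappa,\xi-\xi_j)$ by $f(\kappa,\xi)$. By Taylor's theorem and (3), the error is at most

$$
C\dot p\Big\{E_p\Big|\sum_jh_j\xi_j\Big|+|\theta|G^{1/4}+G^{-1/2}\Big\}=O(G^{-1/4}).
$$

Subtracting from $F'$ gives

$$
F'=E_p\Big[e^{isX}\Big\{\partial_\kappa f+\dot p\,f\sum_jh_j\big(1-i\theta\tilde Z_j-e^{-i\theta\tilde Z_j}\big)\Big\}\Big]+O(G^{-1/4}).
$$

Now $1-ix-e^{-ix}=x^2/2-ix^3/6+O(x^4)$, and $\dot pG\theta^4=O(G^{-1/4})$. Also $\tilde Z_j^2=\ell_{A_j}^2(1+g_{A_j}Z_j)$, and

$$
E_p(h_j\ell_{A_j}^2)=\ell_1^2-\ell_0^2=-2\kappa\dot p/\sigma^2+O(\dot p^2).
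$$

Using (3) and the independence of the treatments, we obtain, with $L^2$ errors of order $G^{-1/4}$,

$$
\frac{\dot p\,\theta^2}2\sum_jh_j\tilde Z_j^2\approx s^2(\xi-\kappa),\qquad
\dot p\,\theta^3\sum_jh_j\tilde Z_j^3\approx\dot p\,\theta^3G\gamma=s^3 .
$$

Therefore

$$
F'=E_p\big[e^{isX}\{\partial_\kappa f+(s^2(\xi-\kappa)-is^3/6)f\}\big]+O(G^{-1/4}).
$$

Let $I(\kappa,\xi)=\exp\{s^2(\kappa\xi-\kappa^2/2)-i\kappa s^3/6\}$. For $f_0\in C_c^\infty$, the choice $f=f_0(\xi)I(\kappa_1,\xi)/I(\kappa,\xi)$ makes the expression in braces vanish. Integrating from $0$ to $\kappa_1$ yields

$$
E_{p(\kappa_1)}\{e^{isX}f_0(\xi)\}-E_*\{e^{isX}f_0(\xi)I(\kappa_1,\xi)\}\to0. \tag{4}
$$

**Step 3: passage to the limit.** By tightness, there is a subsequence along which $(X,\xi)$ converges in law under $p(\kappa)$ for every rational $\kappa$. Taking $s=0$ in (4) shows that the limiting law of $\xi$ does not depend on $\kappa$.

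Let $\phi_\xi$ be the conditional characteristic function of $X$ given $\xi$ in the limit at $\kappa=0$. By (4), for almost every $\xi$, the function $\phi_\xi(s)I(\kappa,\xi)$ is a characteristic function for all rational $\kappa$. Lévy's continuity theorem extends this to all real $\kappa$. Moreover,

$$
I(\xi+\kappa,\xi)=I(\xi,\xi)\,e^{-\kappa^2s^2/2-i\kappa s^3/6}.
$$

Hence $\phi_\xi(s)I(\xi,\xi)$ defines a member of $\mathcal A$, with second moment $E(X^2\mid\xi)-\xi^2$. It follows that $E(X^2\mid\xi)\ge\lambda$ almost surely. Fatou's lemma gives $\lim E_*S^2/w^2\ge\lambda$. ∎

### 7.4 Proof of Theorem 1: Construction

Write $\langle x\rangle=1+|x|$, $L=\log G$ and $b=G^{1/20}$. Call a quantity *negligible* if it is $O(G^{-N})$ for every $N$. Fix $\varepsilon>0$. Constants may depend on $\varepsilon$.

**Step 1: a smooth target.** Choose a probability density $\omega$ with variance below $\varepsilon$ and compactly supported Fourier transform, such that $\omega\asymp\langle x\rangle^{-4}$ and $|\omega'|\le C\omega$. A normalized rescaling of $(\sin x/x)^4+\{\sin(x-1)/(x-1)\}^4$ has these properties.

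Convolve a nearly optimal member of $\mathcal A$ with $\omega$ and translate it. This gives a density $\rho\in\mathcal A$ with compactly supported $\hat\rho$, variance at most $\lambda+2\varepsilon$, and mean $\varepsilon$ or $-\varepsilon$ as we choose. For all $\kappa$ it satisfies

$$
|\rho'|\le C\rho,\qquad \rho*\langle\cdot\rangle^{-4}\le C\langle\kappa\rangle^4\rho_\kappa . \tag{5}
$$

The first inequality is inherited from $\omega$. For the second, $\omega*\langle\cdot\rangle^{-4}\le C\omega$ gives $\rho_\kappa*\langle\cdot\rangle^{-4}\le C\rho_\kappa$ for every $\kappa$, including zero. It remains to show that $\rho\le C\langle\kappa\rangle^4\rho_\kappa$.

Take a nonnegative Schwartz function $\eta$ with $\eta\ge1$ on $[-1,1]$ and $\hat\eta$ compactly supported. With $n=\langle\kappa\rangle$, we have $\rho*\eta(\cdot/n)=\rho_\kappa*\tilde\eta(\cdot/n)$, where $\tilde\eta$ has Fourier transform

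$$
\hat\eta(s)\exp\{\kappa^2s^2/(2n^2)+i\kappa s^3/(6n^3)\}.
$$

Its derivatives are bounded uniformly in $\kappa$, so $|\tilde\eta(x/n)|\le Cn^4\langle x\rangle^{-4}$. Thus $\rho(x)\le C\int_{x-1}^{x+1}\rho\le Cn^4\rho_\kappa(x)$, which proves (5).

**Step 2: a signed response law.** For $\delta$ in a small fixed interval around zero and $a,y\in\{0,1\}$, put

$$
z_\delta(a,y)=\tan\{\arctan z(a,y)-(a-p_*)\delta/2\},\qquad P_\delta(y\mid a)=\frac1{1+z_\delta(a,y)^2}.
$$

In each arm the two values of $z_\delta$ have product $-1$. Hence $P_\delta(\cdot\mid a)$ is a probability law under which $z_\delta$ has mean zero and variance one. Also $P_0(1\mid a)=\mu_a$, and

$$
\partial_\delta\log P_\delta=(a-p_*)z_\delta,\qquad \partial_\delta z_\delta=-(a-p_*)(1+z_\delta^2)/2. \tag{6}
$$

For small $\theta$, define a real phase $\varphi(\theta,z)$ near zero by

$$
e^{i\varphi}=\frac{1-\theta^2(1+z^2)/2+i\theta z\sqrt{1-\theta^2(z+1/z)^2/4}}{\sqrt{1-\theta^2}} .
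$$

The right side has modulus one. Since $(z_\delta+1/z_\delta)^2$ is constant within an arm,

$$
\sum_yP_\delta(y\mid a)\,e^{i\varphi(\theta,z_\delta(a,y))}=\sqrt{1-\theta^2}\qquad\text{for both }a. \tag{7}
$$

Expansion gives $\varphi=\theta z+\theta^3\zeta(\theta,z)$, where $\zeta$ is smooth and even in $\theta$, and $\zeta(0,z)=z^3/6-z(z-1/z)^2/8$. The mean of $\zeta(\theta,z_\delta)$ in arm $a$ is therefore $g_a/6+O(|\delta|+\theta^2)$.

For $a,y\in\{0,1\}^G$, let

$$
\Phi(\delta,\theta)=\sum_j\varphi(\theta,z_\delta(a_j,y_j))-G\bar\varphi(\delta,\theta),
$$

where $\bar\varphi$ is the mean of one summand under $P_\delta$ with a Bernoulli$(p_*)$ treatment. Let $\nu$ be the normal law with mean $\pm b^2/\sqrt G$ and standard deviation $b/\sqrt G$, conditioned on the interval of definition. Either sign may be chosen. Let

$$
\bar P(y\mid a)=\int\prod_jP_\delta(y_j\mid a_j)\,\nu(d\delta),
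$$

and write $\nu(d\delta\mid a,y)$ for the posterior of $\delta$. Define

$$
\mathcal J(s)=\int e^{i\Phi(\delta,s/w)}\nu(d\delta\mid a,y),\qquad R=\frac1{2\pi}\int\hat\rho(-s)\mathcal J(s)\,ds,\qquad Q=\bar P\,R .
$$

The function $R$ is real and bounded. The kernel $Q$ is a linear combination of the kernels $e^{i\Phi}\prod_jP_\delta$, with coefficients that do not depend on $(a,y)$. By (7), $\sum_{y_j}Q(y\mid a)$ does not depend on $a_j$.

We next show that the negative part of $Q$ is negligible.

**Step 3: the phase at typical outcomes.** Fix any assignment with $k$ individuals treated, and put

$$
\kappa=\frac{k-Gp_*}{\sigma w\sqrt G}=O(G^{1/4}).
$$

Call $y$ *typical* if, for some $\delta_0$ within $bL/\sqrt G$ of the center of $\nu$, the event count in each arm is within $L\sqrt G$ of its $P_{\delta_0}$ mean. By Hoeffding's inequality, atypical outcomes have negligible $\bar P$ probability, uniformly in $a$. Assume that $y$ is typical.

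By (6), the log posterior has second derivative between $-CG$ and $-cG$, and its first derivative at $\delta_0$ is $O(L\sqrt G)$. Its mode $\hat\delta$ is thus within $O(L/\sqrt G)$ of $\delta_0$. Substitute $\delta=\hat\delta+u/(\sigma\sqrt G)$. The posterior density $\varpi$ of $u$ satisfies $\varpi(u)\le Ce^{-cu^2}$, so the region $|u|\ge L$ has negligible mass.

On $|u|\le2L$, the sum over individuals of any bounded function of $(a_j,y_j)$ is within $O(L\sqrt G)$ of its $P_\delta(\cdot\mid a)$ mean. Write

$$
\Phi(\delta,s/w)=s\{X(u)+s^2T(u,s)\},\qquad X(u)=w^{-1}\sum_jz_\delta(a_j,y_j).
$$

By (6), $X'(u)=-\kappa+O(L/w)$, and the higher derivatives of $X$ are $O(1/w)$. For bounded $s$, the arm means of $\zeta$ give

$$
T=w^{-3}\big[(k-Gp_*)\{\gamma/6+O(b^2/\sqrt G)\}+O(L\sqrt G)\big]=\kappa/6+O(b^2/w).
$$

Every derivative of $T$ of positive order is $O(1/w)$. Indeed, $T$ is $w^{-3}$ times a sum of $G$ smooth terms. A derivative in $u$ contributes a factor $G^{-1/2}$. Derivatives in $s$ contribute at least a factor $w^{-2}$ in total, because $\zeta$ is even. With $x=X(0)$, we conclude that

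$$
\Phi(\delta,s/w)=s\{x-\kappa u+\kappa s^2/6+\mathcal E(u,s)\}, \tag{8}
$$

where $\mathcal E$ and each of its derivatives are $O(b^2/w)=O(G^{-3/20})$.

Choose an even function $\psi\in C_c^\infty$, with $0\le\psi\le1$, equal to one near the support of $\hat\rho$. Then

$$
R=\int K(x')\rho(x')\,dx',\qquad K(x')=\frac1{2\pi}\int\psi(s)e^{-isx'}\mathcal J(s)\,ds .
$$

**Step 4: positivity when $|\kappa|\le G^{1/100}$.** On $|u|\le 2L$, (6) gives

$$
-(\log\varpi)''=\frac{kq_*^2+(G-k)p_*^2}{\sigma^2G}+O(L/\sqrt G+b^{-2})=1+O(G^{-1/10}).
$$

On this range $\varpi$ is therefore the standard normal density times $1+O(L^2G^{-1/10})$. By (8), the difference

$$
e^{-isx}\mathcal J(s)-e^{-\kappa^2s^2/2+i\kappa s^3/6}
$$

and its first four derivatives are $O(G^{-1/10}L^6\langle\kappa\rangle^4)$ on the support of $\psi$.

The exponential contributes exactly $\rho_\kappa(x)$ to $R$. For the difference, integrate by parts four times in $K$ and apply (5):

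$$
|R-\rho_\kappa(x)|\le CG^{-1/10}L^6\langle\kappa\rangle^4\,(\rho*\langle\cdot\rangle^{-4})(x)\le CG^{-1/50}L^6\rho_\kappa(x).
$$

Thus $R>0$ for large $G$. When $|\kappa|\le L/w$, the same argument with the exponential replaced by one gives, uniformly,

$$
R=\{1+o(1)\}\rho(x). \tag{9}
$$

**Step 5: near-positivity when $|\kappa|>G^{1/100}$.** Insert a smooth nonnegative cutoff $\chi(u/L)$ that equals one for $|u|\le L$ and is supported in $|u|<2L$. This changes $K$ negligibly.

Substitute $t=u-s^2/6-\mathcal E(u,s)/\kappa$. We have $\partial t/\partial u=1+o(1)$, and the inverse map has bounded derivatives of every positive order. By (8), up to a negligible error,

$$
K(x')=\frac1{2\pi}\iint e^{-i\kappa s(t-t_0)}B(t,s)\,dt\,ds,
$$

where $t_0=(x-x')/\kappa$ and $B=\psi(s)\chi(u/L)\varpi(u)\,\partial u/\partial t\ge0$.

For every $N$, this integral equals

$$
\frac1{|\kappa|}\sum_{n<N}\frac{(\partial_t\partial_s)^nB(t_0,0)}{n!\,(i\kappa)^n}
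+O\Big(|\kappa|^{-N-1}\sum_{|\alpha|\le2N+3}\|\partial^\alpha B\|_1\Big).
$$

This is the stationary phase formula for a bilinear phase. It follows by writing $B$ as a Fourier integral in frequencies $(\eta_1,\eta_2)$ and expanding $e^{i\eta_1\eta_2/\kappa}$. The norms in the remainder are bounded by powers of $L$.

Suppose that $(t_0,0)$ corresponds to $|u|<L$. Both cutoffs equal one nearby, and every derivative of $\log\varpi$ is $O(L)$. The $n$th term in the sum is then $O\{(L^2/|\kappa|)^n\}B(t_0,0)$, so the sum has nonnegative real part for large $G$. At every other $t_0$, all terms are negligible.

Since $N$ is arbitrary, the negative part of $\operatorname{Re}K(x')$ is negligible, uniformly in $x'$. The same therefore holds for $R$.

**Step 6: a probability law.** Steps 3–5 and the boundedness of $R$ show that the negative part of $Q(\cdot\mid a)$ has negligible mass, uniformly in $a$.

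Let $P^{\mathrm u}$ draw the two arm risks independently and uniformly, and then draw outcomes independently. It has no indirect effects and gives each possible pair of event counts probability at least $(G+1)^{-2}$. Both $Q$ and $P^{\mathrm u}$ depend on $y$ only through these counts. Hence $Q+G^{-5}P^{\mathrm u}\ge0$ for large $G$. Its total mass does not depend on $a$, so normalizing it gives a response law with no indirect effects.

**Step 7: moments and exact risks.** Take Bernoulli$(p_*)$ treatments. Outside an event of negligible $\bar P$ probability, $y$ is typical and $|\kappa|\le L/w$. Integrating (6) from $0$ to $\hat\delta$ then gives

$$
x-S/w=O(|\kappa|b^2+b^4/w)=o(1).
$$

By (5) and (9), $R=\{1+o(1)\}\rho(S/w)$ uniformly on this event.

Under $P_\delta$, the mean of $z$ in arm $a$ is $(a-p_*)\delta+O(\delta^2)$. Given $\delta=O(b^2/\sqrt G)$, the variable $S$ is thus a sum of independent, identically distributed bounded terms, with mean $O(b^4)=o(\sqrt G)$ and variance $G\{1+o(1)\}$. For any integrable $f$ of bounded variation, the Berry–Esseen theorem gives

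$$
E_{\bar P}f(S/w)=\frac w{\sqrt{2\pi G}}\Big\{\int f+o(1)\Big\}.
$$

By (5), this applies to $\rho$, $x\rho$, $|x|\rho$ and $x^2\rho$. The term $G^{-5}P^{\mathrm u}$ does not affect the limits. The normalized law therefore satisfies

$$
E_*S/w\to\pm\varepsilon,\qquad E_*S^2/w^2\to\operatorname{Var}(\rho)+\varepsilon^2 .
$$

On the same typical event, $T_1/p_*-T_0/q_*=\pm b^2\sqrt G\{1+o(1)\}$, with the sign chosen for $\nu$.

The two choices of sign give four laws. Their vectors

$$
\Big(\frac{E_*S}{w},\ \frac{E_*(T_1/p_*-T_0/q_*)}{b^2\sqrt G}\Big)
$$

converge to the four points $(\pm\varepsilon,\pm1)$. For large $G$, some mixture makes both coordinates zero. Then $E_*T_1=E_*T_0=0$, so the risks are exactly $\mu_1$ and $\mu_0$.

This mixture belongs to $\mathcal N_G$ and has $\limsup E_*S^2/w^2\le\lambda+2\varepsilon+\varepsilon^2$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

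### 7.5 Proof of Corollary 1

Under the null hypothesis, condition on all potential outcomes and on the first set of treatments. Then $\hat S$ is a sum of independent two-point variables with gaps at least $d$. The Kolmogorov–Rogozin inequality gives the level.

For the power, use the laws of Section 7.4 with a fixed $\varepsilon$. Write the event rate in arm $a$ at decision point $t$ as $\mu_a(1+e_{ta})$. With probability tending to one, $e_{ta}=O(b^2/\sqrt G)$ and the number treated is $Gp_*+O(L\sqrt G)$. On this event,

$$
V_N^{1/2}S_t=G(e_{t1}-e_{t0})+O(Lb^2),\qquad
\hat S=G(e_{21}-e_{20})-G(e_{11}-e_{10})+O(b^4),
$$

where $S_t$ is the value of $S$ at decision point $t$. Since $E_*S_t^2=O(\sqrt G)$, we have $\hat S=O_P(G^{1/4})$.

Because $\tau_1\tau_0\ne1$, the two arms share no value of $z$, so $d$ converges in probability to a positive constant. The rejection probability therefore tends to one. ∎
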